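# Sharp Noise Conditions and Optimal Sample Complexity for a Hybrid Extragradient Method

Claude

*Autonomous unpublished manuscript*

The hybrid extragradient method of Ceng, Guu and Yao computes a common solution of a variational inequality, a general system of variational inequalities, and a fixed-point problem in a Hilbert space. The operators are inverse strongly monotone, the fixed-point mapping is strictly pseudocontractive, and a common solution is assumed to exist. We study the method when these mappings are evaluated with random errors. For errors consisting of a bounded bias, a centered light-tailed part, and a centered part with finite $p$th moment, $1<p\le2$, we determine exactly which error levels guarantee almost sure strong convergence. With averaged unbiased samples of $p$th moment at most $\sigma^p$ and initial distance at most $R$, a randomly selected iterate has expected residual at most $\varepsilon$ after $O((\sigma R/\varepsilon^2)^{p/(p-1)})$ samples, for small $\varepsilon$. In infinite dimensions no method improves this order.

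## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, with metric projection $P_C$. Let $A,B_1,B_2:C\to H$, $S:C\to C$ and $\mu_1,\mu_2>0$ be given. We write $\mathrm{VI}(A,C)$ for the set of $x^*\in C$ satisfying
$$\langle Ax^*,x-x^*\rangle\ge0\quad\forall x\in C.\tag{1.1}$$
The general system of variational inequalities asks for $(x^*,y^*)\in C\times C$ with
$$\langle\mu_1B_1y^*+x^*-y^*,x-x^*\rangle\ge0,\quad \langle\mu_2B_2x^*+y^*-x^*,x-y^*\rangle\ge0\quad\forall x\in C.\tag{1.2}$$
Ceng, Wang and Yao [2] observed that (1.2) holds exactly when $y^*=P_C(x^*-\mu_2B_2x^*)$ and $x^*$ belongs to the fixed-point set $\Gamma$ of
$$G=P_C(I-\mu_1B_1)P_C(I-\mu_2B_2).$$
We seek a point of $\Omega=\mathrm{Fix}(S)\cap\Gamma\cap\mathrm{VI}(A,C)$ under the following hypothesis.

**(H)** $A$ is $\nu_0$-inverse strongly monotone. For $i=1,2$, $B_i$ is $\nu_i$-inverse strongly monotone and $\mu_i<2\nu_i$. The mapping $S$ is $k$-strictly pseudocontractive, $\Omega\neq\emptyset$, and $Q:C\to C$ is a $\rho$-contraction with $\rho\in[0,1)$.

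The parameters $\lambda_n\in(0,2\nu_0]$ and $\alpha_n,\beta_n,\gamma_n,\delta_n\in[0,1]$ will satisfy:

- **(C1)** $\beta_n+\gamma_n+\delta_n=1$ and $(\gamma_n+\delta_n)k\le\gamma_n$;
- **(C2)** $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- **(C3)** $\liminf\beta_n>0$ and $\liminf\delta_n>0$;
- **(C4)** $0<\liminf\lambda_n\le\limsup\lambda_n<2\nu_0$.

Our starting point is the following extension of a theorem of Yao, Liou and Kang [3].

**Theorem CGY** (see [1, Theorem 3.1]). *Assume (H) and (C1)–(C4). Assume also that $\rho<1/2$, $\lambda_{n+1}-\lambda_n\to0$ and $\frac{\gamma_{n+1}}{1-\beta_{n+1}}-\frac{\gamma_n}{1-\beta_n}\to0$. For $x_0\in C$, define*
$$z_n=P_C(x_n-\lambda_nAx_n),\quad y_n=\alpha_nQx_n+(1-\alpha_n)Gz_n,\quad x_{n+1}=\beta_nx_n+\gamma_ny_n+\delta_nSy_n.\tag{1.3}$$
*Then $x_n$ converges strongly to the point $\bar x=P_\Omega Q\bar x$.*

Later work has treated related schemes with more constraints and in Banach spaces; see, for example, [4]. Removing slow-variation conditions is now routine for exact evaluations, by the technique of Maingé [5], and we do not count that as new.

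For inexact anchored iterations, the usual requirement is that the errors be summable or $o(\alpha_n)$ [6, 7, 8]. The stochastic Halpern schemes of [9, 10] control errors through their expected norms. Cancellation of centered noise has been exploited for a single operator: by Koshal, Nedić and Shanbhag [11] for monotone variational inequalities, by Bravo and Cominetti [12] for Mann's iteration, and by Colao and Foglia [13] for gradients. These are the closest convergence results known to us. For one smooth convex or convex–concave problem with finite variance, an $\varepsilon$-small gradient costs about $\varepsilon^{-2}$ samples [14, 15]. See [16] for recent work on a single nonexpansive mapping.

In (1.3) the noise passes through nested projections, so unbiased evaluations do not give an unbiased step. Moreover, three residuals must be made small at the same point. We study the scheme
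$$\begin{aligned}
z_n&=P_C\big(x_n-\lambda_n(Ax_n+e_n^1)\big),\\
u_n&=P_C\big(z_n-\mu_2(B_2z_n+e_n^2)\big),\\
t_n&=P_C\big(u_n-\mu_1(B_1u_n+e_n^3)\big),\\
y_n&=\alpha_nQx_n+(1-\alpha_n)t_n,\\
x_{n+1}&=P_C\big(\beta_nx_n+\gamma_ny_n+\delta_n(Sy_n+e_n^4)\big),
\end{aligned}\tag{1.4}$$
with errors $e_n=(e_n^1,\dots,e_n^4)\in H^4$. For $e_n=0$ this is (1.3). Accuracy is measured by
$$\mathrm{Res}(x)=\|x-P_C(x-\nu_0Ax)\|+\|x-Gx\|+\|x-Sx\|,$$
which vanishes exactly on $\Omega$. Fix $p\in(1,2]$ and put $q=p/(p-1)$. We extend Theorem CGY in four respects.

1. Theorem 3.1 gives necessary and sufficient conditions on the error levels for almost sure strong convergence to $\bar x$. It contains Theorem CGY. For $\alpha_n=1/(n+2)$, centered light-tailed errors may have size $o((n\log\log n)^{-1/2})$ instead of $o(1/n)$, and this is sharp.
2. Under persistent unbiased noise, the optimal number of samples has order $(\sigma R/\varepsilon^2)^q$ for small $\varepsilon$, and (1.4) attains it (Theorems 3.2 and 3.3). For finite variance this is $\sigma^2R^2/\varepsilon^4$. The largest tolerable bias has order $\varepsilon^2/R$. The upper bounds concern a randomly selected iterate, and the lower bounds hold for all methods in $\ell^2$.
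3. Each of the three problems alone needs only $O((\sigma/\varepsilon)^q+R/\varepsilon)$ samples, up to logarithms (Proposition 3.4). The higher cost therefore comes from asking for a common solution.
4. For merely integrable noise, no method converges on all problems in $\ell^2$ (Proposition 3.5).

## 2. Preliminaries

A mapping $F:C\to H$ is *$\nu$-inverse strongly monotone*, with $\nu>0$, if $\langle Fx-Fy,x-y\rangle\ge\nu\|Fx-Fy\|^2$ on $C$. The mapping $S$ is *$k$-strictly pseudocontractive*, with $0\le k<1$, if
$$\|Sx-Sy\|^2\le\|x-y\|^2+k\|(I-S)x-(I-S)y\|^2\quad\forall x,y\in C.$$
The point $P_Ca\in C$ is characterized by
$$\langle a-P_Ca,y-P_Ca\rangle\le0\quad\forall y\in C.\tag{2.1}$$
All random vectors are strongly measurable. The first two lemmas are known.

**Lemma 2.1** (see [17, Chapter 4]). *If $T:C\to C$ is nonexpansive, then $\mathrm{Fix}(T)$ is closed and convex, and $I-T$ is $\frac12$-inverse strongly monotone. If moreover $x_j\rightharpoonup x$ and $x_j-Tx_j\to0$, then $Tx=x$. If $S$ is $k$-strictly pseudocontractive and $0<\theta\le1-k$, then $S_\theta=(1-\theta)I+\theta S$ is nonexpansive.*

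**Lemma 2.2** (see [18, Chapter 10]). *There is a constant $K_p$ such that Hilbert-space-valued martingale differences $X_i$ satisfy $\mathbb E\|\sum_{i\le m}X_i\|^p\le K_p\sum_{i\le m}\mathbb E\|X_i\|^p$. In particular, $\sum X_i$ converges almost surely if $\sum\mathbb E\|X_i\|^p<\infty$.*

The next estimate is linear in the error up to a quadratic remainder, even though $P_C$ is not differentiable.

**Lemma 2.3.** *Let $F$ be $\nu$-inverse strongly monotone, $0<\lambda\le2\nu$, and $T=P_C(I-\lambda F)$. For $x,x'\in C$ and $e\in H$,*
$$\begin{aligned}\|P_C(x-\lambda Fx+e)-Tx'\|^2\le{}&\|x-x'\|^2-\Big(1-\frac\lambda{2\nu}\Big)\|(x-Tx)-(x'-Tx')\|^2\\&+2\langle Tx-Tx',e\rangle+\|e\|^2.\end{aligned}$$
*In particular, $T$ is nonexpansive.*

*Proof.* Put $a=x-\lambda Fx$, $z=P_C(a+e)$, $u=x-x'$, $v=Tx-Tx'$ and $f=Fx-Fx'$. Applying (2.1) to $a+e$ and then to $a$ gives
$$\langle z-Tx,z-Tx'\rangle\le\langle a+e-Tx,z-Tx'\rangle\le\langle a+e-Tx,v\rangle+\langle e,z-Tx\rangle.$$
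Hence
$$\begin{aligned}\|z-Tx'\|^2&=\|v\|^2+2\langle z-Tx,z-Tx'\rangle-\|z-Tx\|^2\\&\le\|v\|^2+2\langle a-Tx,v\rangle+2\langle e,v\rangle+\|e\|^2.\end{aligned}$$
By (2.1) for $x'-\lambda Fx'$, we have $\langle a-Tx,v\rangle\le\langle u-v-\lambda f,v\rangle$. It remains to use $\|v\|^2+2\langle u-v,v\rangle=\|u\|^2-\|u-v\|^2$ and
$$-2\lambda\langle f,v\rangle\le-2\lambda\nu\|f\|^2+2\lambda\|f\|\|u-v\|\le\frac\lambda{2\nu}\|u-v\|^2.\qquad\square$$

Under (H), Lemmas 2.1 and 2.3 show that $\Omega$ is closed and convex. Thus the contraction $P_\Omega Q$ has a unique fixed point $\bar x$.

**Lemma 2.4.** *Assume (H). For every $\varepsilon>0$ there is $\Lambda\ge0$ such that*
$$\langle Qx-x,x-\bar x\rangle\le-\tfrac{1-\rho}2\|x-\bar x\|^2+\varepsilon+\Lambda\,\mathrm{Res}(x)^2\quad\forall x\in C.$$

*Proof.* The left side is at most $-(1-\rho)\|x-\bar x\|^2+\langle Q\bar x-\bar x,x-\bar x\rangle$. If the assertion fails, there are $x_j\in C$ with
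$$\langle Q\bar x-\bar x,x_j-\bar x\rangle>\tfrac{1-\rho}2\|x_j-\bar x\|^2+\varepsilon+j\,\mathrm{Res}(x_j)^2.$$
Then $\{x_j\}$ is bounded and $\mathrm{Res}(x_j)\to0$. By Lemma 2.1, a weak cluster point $x$ belongs to $\Omega$. It satisfies $\langle Q\bar x-\bar x,x-\bar x\rangle\ge\varepsilon$, contradicting $\bar x=P_\Omega Q\bar x$. $\square$

Under (C2), divide the nonnegative integers into consecutive *blocks* $I_0,I_1,\dots$, closing each block as soon as its sum of $\alpha_n$ reaches $1$. Then $1\le\sum_{n\in I_j}\alpha_n\le2$. Call a real sequence $\{\Delta_n\}$ *negligible* if
$$\max\Big\{\Big|\sum_{n\in J}\Delta_n\Big|:J\text{ is a subinterval of }I_j\Big\}\to0\quad(j\to\infty).$$
This is a condition of Kushner–Clark type [19]. Negligible sequences form a vector space, which contains the sequence of terms of every convergent series.

**Lemma 2.5.** *Assume (C2). Let $\kappa>0$ and $L_n\ge0$, and let $\{\Delta_n\}$ be negligible. If*
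$$L_{n+1}\le L_n+\kappa\alpha_n\big(2\exp(-L_n)-1\big)+\Delta_n$$
*for all large $n$, then $\limsup L_n\le1$.*

*Proof.* Fix $0<\varepsilon\le\kappa/8$. The interval $[m,n)$ meets at most $2+\sum_{m\le i<n}\alpha_i$ blocks. So, for large $m$ and all $n>m$,
$$\sum_{m\le i<n}\Delta_i\le\varepsilon\Big(2+\sum_{m\le i<n}\alpha_i\Big).$$
The factor $2\exp(-L_i)-1$ is at most $1$, and is below $-1/4$ when $L_i\ge1$. Hence $L_m<1$ infinitely often, since otherwise $L_n\to-\infty$. Let $n$ be large, and let $m<n$ be the last index with $L_m<1$. Summing from $m$ to $n-1$ gives $L_n\le1+\kappa\alpha_m+3\varepsilon$. Now let $n\to\infty$ and then $\varepsilon\to0$. $\square$

**Lemma 2.6.** *Let $\ell\ge r>0$, $\ell',t\ge0$ and $\Theta\in\mathbb R$ satisfy $\ell'^2\le\ell^2+2\ell\Theta+Mt^2$ and $|\Theta|\le M(\ell+t)$. Then*
$$\ell'\le\ell+\Theta+M'r^{1-p}t^p,$$
*where $M'$ depends only on $M$.*

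*Proof.* If $t\le\ell$, then $\ell'\le(\ell'^2+\ell^2)/(2\ell)\le\ell+\Theta+Mt^2/(2\ell)$, and $t^2/\ell\le r^{1-p}t^p$. If $t>\ell$, then $|\Theta|\le2Mt$, $\ell'\le\sqrt{1+5M}\,t$, and $t\le r^{1-p}t^p$. $\square$

## 3. Main Results

We first reduce one pass through (1.4) to a scalar inequality in which the first-order effect of the errors is linear. Its logarithm yields almost sure convergence, and its square root yields the sample bound.

Let $\{\mathcal F_n\}$ be a filtration, let $x_0\in C$ be deterministic, and let $b_n,g_n,h_n\ge0$ be numbers. We say that the errors *have levels* $(b_n,g_n,h_n)$ if
$$e_n=(1+\|x_n\|)(\xi_n+\zeta_n+\eta_n),$$
where the three summands are $\mathcal F_{n+1}$-measurable and
$$\begin{gathered}
\|\xi_n\|\le b_n,\\
\mathbb E[\zeta_n\mid\mathcal F_n]=0,\qquad \mathbb E[\exp(\|\zeta_n\|^2/g_n^2)\mid\mathcal F_n]\le2,\\
\mathbb E[\eta_n\mid\mathcal F_n]=0,\qquad\mathbb E\|\eta_n\|^p\le h_n^p.
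\end{gathered}$$
Here $g_n=0$ means $\zeta_n=0$. Errors without the factor $1+\|x_n\|$ are included, since dividing by this factor preserves all three conditions.

**Theorem 3.1.** *Assume (C1)–(C4) and put $v_j=\sum_{n\in I_j}g_n^2$. Consider the conditions*

- **(E1)** $\sum_{n\in I_j}b_n\to0$ *as* $j\to\infty$;
- **(E2)** $\sum_j\exp(-\varepsilon/v_j)<\infty$ *for every $\varepsilon>0$, terms with $v_j=0$ being omitted;*
- **(E3)** $\sum_nh_n^p<\infty$.

*If all three hold, then for all data satisfying (H) and all errors with these levels, the iterates (1.4) satisfy*
$$\|x_n-\bar x\|\to0\quad\text{and}\quad\|u_n-\bar y\|\to0\quad\text{almost surely}.$$
*Here $\bar x=P_\Omega Q\bar x$, $\bar y=P_C(\bar x-\mu_2B_2\bar x)$, and $(\bar x,\bar y)$ solves (1.2).*

*If one of the conditions fails, there are data satisfying (H) with $H=\mathbb R$, and errors with these levels, for which $x_n$ does not converge almost surely to $\bar x$.*

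*Proof.* There is $\omega>0$ such that, for all large $n$,
$$\alpha_n\le\tfrac12,\qquad\beta_n\ge\omega,\qquad\delta_n\ge\omega,\qquad\omega\le\lambda_n\le2\nu_0-\omega.\tag{3.1}$$
From now on, $c$ and $K$ denote positive constants that depend only on $\omega,\rho,p$, the $\nu_i$ and the $\mu_i$. Their values may change from line to line. The argument has five steps.

**Step 1.** *Let $x^*\in\Omega$, $s_n=\|x_n-x^*\|^2$ and $D=\|Qx^*-x^*\|$. Whenever (C1) and (3.1) hold,*
$$\begin{aligned}s_{n+1}\le{}&s_n+a_n\langle Qx_n-x_n,x_n-x^*\rangle-c\,\mathrm{Res}(x_n)^2\\&+K\alpha_n^2(s_n+D^2)+\langle V_n,e_n\rangle+K\|e_n\|^2.\end{aligned}\tag{3.2}$$
*Here $\omega\alpha_n\le a_n\le2\alpha_n$, and $V_n\in H^4$ is a continuous function of $x_n$ alone with $\|V_n\|\le K(\sqrt{s_n}+D)$.*

Drop the index $n$. Put $y^*=P_C(x^*-\mu_2B_2x^*)$ and $\theta=\delta/(1-\beta)\in[\omega,1-k]$. With $w=\beta x+(1-\beta)S_\theta y$, we have $x_{n+1}=P_C(w+\delta e^4)$. Let $\tilde z,\tilde u,\tilde t,\tilde y,\tilde w$ be the points obtained from the same $x$ when $e=0$. Define
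$$d_1=\|x-\tilde z\|,\quad d_2=\|\tilde z-\tilde u-x^*+y^*\|,\quad d_3=\|\tilde u-\tilde t-y^*+x^*\|,\quad d_4=\|x-S_\theta\tilde y\|,$$
and $d=d_1+d_2+d_3$. Note that $\|x-\tilde t\|\le d$.

By nonexpansiveness, each of the points
$$z,\quad u,\quad t,\quad y,\quad S_\theta y,\quad w,\quad P_C(z-\mu_2B_2z),\quad P_C(u-\mu_1B_1u)$$
lies within $K\|e\|$ of its error-free counterpart. In an inner product with an error, replacing a point by its counterpart therefore costs at most $K\|e\|^2$. In a negative square, the replacement costs $K\|e\|^2$ and a factor $\frac12$, because $-\|a'\|^2\le-\frac12\|a\|^2+\|a-a'\|^2$.

Apply Lemma 2.3 to $A,B_2,B_1$ at the pairs $(x,x^*)$, $(z,x^*)$, $(u,y^*)$, respectively. Adding the results and making these replacements gives
$$\|t-x^*\|^2\le s-cd^2+\langle W,e\rangle+K\|e\|^2,\tag{3.3}$$
where
$$W=-2\big(\lambda(\tilde z-x^*),\ \mu_2(\tilde u-y^*),\ \mu_1(\tilde t-x^*),\ 0\big),\qquad\|W\|\le K\sqrt s.$$

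Next,
$$\|y-x^*\|^2=(1-\alpha)^2\|t-x^*\|^2+2\alpha(1-\alpha)\langle Qx-x^*,t-x^*\rangle+\alpha^2\|Qx-x^*\|^2.$$
Since $\|Qx-x^*\|\le\sqrt s+D$ and $\|t-x\|\le d+K\|e\|$,
$$\langle Qx-x^*,t-x^*\rangle\le s+\langle Qx-x,x-x^*\rangle+(\sqrt s+D)(d+K\|e\|).$$
Using (3.3), $(1-\alpha)^2\ge\frac14$ and Young's inequality, we obtain
$$\begin{aligned}\|y-x^*\|^2\le{}&s+2\alpha(1-\alpha)\langle Qx-x,x-x^*\rangle-cd^2\\&+K\alpha^2(s+D^2)+(1-\alpha)^2\langle W,e\rangle+K\|e\|^2.\end{aligned}\tag{3.4}$$
For the last line of (1.4), we have
$$\|w-x^*\|^2\le\beta s+(1-\beta)\|y-x^*\|^2-\beta(1-\beta)\|x-S_\theta y\|^2,$$
and hence
$$s_{n+1}\le\beta s+(1-\beta)\|y-x^*\|^2-cd_4^2+2\delta\langle\tilde w-x^*,e^4\rangle+K\|e\|^2.\tag{3.5}$$

It remains to bound the residual. By (2.1), $\tilde z=P_C\big(\tilde z+\frac{\nu_0}\lambda(x-\lambda Ax-\tilde z)\big)$. Also $\tilde t=G\tilde z$. Nonexpansiveness of $P_C$, $G$ and $S_\theta$ now gives
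$$\begin{gathered}\|x-P_C(x-\nu_0Ax)\|\le(1+|1-\nu_0/\lambda|)d_1,\qquad\|x-Gx\|\le2d,\\ \theta\|x-Sx\|\le d_4+\|\tilde y-x\|\le d_4+d+\alpha\|Qx-x\|.\end{gathered}$$
Thus $\mathrm{Res}(x)^2\le K\big(d^2+d_4^2+\alpha^2(s+D^2)\big)$. Together with (3.4) and (3.5), this proves (3.2) with
$$a=2\alpha(1-\alpha)(1-\beta),\qquad V=(1-\beta)(1-\alpha)^2W+\big(0,0,0,2\delta(\tilde w-x^*)\big).$$

**Step 2.** *Reduction to Lemma 2.5.*

Take $x^*=\bar x$, put $\kappa=\omega(1-\rho)/4$, and fix $r>0$. Insert Lemma 2.4, with $\varepsilon=\kappa r^2/4$, into (3.2). For large $n$ we have $2\alpha_n\Lambda\le c$, $K\alpha_n\le\kappa$ and $K\alpha_nD^2\le\kappa r^2/2$. Therefore
$$s_{n+1}\le s_n+\kappa\alpha_n(r^2-s_n)+\langle V_n,e_n\rangle+K\|e_n\|^2.$$
Set $L_n=\log(1+s_n/r^2)$. By concavity, $L_{n+1}-L_n\le(s_{n+1}-s_n)/(r^2+s_n)$.

The vector $U_n=(1+\|x_n\|)V_n/(r^2+s_n)$ is $\mathcal F_n$-measurable. Since $\|x_n\|\le\|\bar x\|+\sqrt{s_n}$, both $\|U_n\|$ and $K(1+\|x_n\|)^2/(r^2+s_n)$ are bounded by a deterministic number $M$, depending on $r$ and the data. The inequality of Lemma 2.5 thus holds with
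$$\Delta_n=\langle U_n,\xi_n+\zeta_n+\eta_n\rangle+3M\big(\|\xi_n\|^2+\|\zeta_n\|^2+\|\eta_n\|^2\big).$$

**Step 3.** *Under (E1)–(E3), $\{\Delta_n\}$ is almost surely negligible.*

The terms containing $\xi_n$ are negligible by (E1). By (E3) and Lemma 2.2, $\sum\langle U_n,\eta_n\rangle$ converges almost surely. Also $\sum\|\eta_n\|^p<\infty$, and hence $\sum\|\eta_n\|^2<\infty$, almost surely.

For the remaining terms, recall that a centered real variable $X$ with $\mathbb E\exp(X^2)\le2$ satisfies $\mathbb E\exp(tX)\le\exp(t^2)$. For $|t|\le1$ this follows from $\exp(y)\le y+\exp(y^2)$ and Jensen's inequality. For $|t|>1$ it follows from $2tX\le t^2+X^2$. Consequently
$$\mathbb E[\exp(t\langle U_n,\zeta_n\rangle)\mid\mathcal F_n]\le\exp(t^2M^2g_n^2).$$
If $v_j>0$, the maximal inequality for nonnegative supermartingales gives
$$\mathbb P\Big(\max_{m\in I_j}\Big|\sum_{n\in I_j,\,n\le m}\langle U_n,\zeta_n\rangle\Big|\ge\varepsilon\Big)\le2\exp\Big(-\frac{\varepsilon^2}{4M^2v_j}\Big).$$
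Convexity with weights $g_n^2/v_j$ gives $\mathbb E\exp\big(v_j^{-1}\sum_{n\in I_j}\|\zeta_n\|^2\big)\le2$, so
$$\mathbb P\Big(\sum_{n\in I_j}\|\zeta_n\|^2\ge\varepsilon\Big)\le2\exp(-\varepsilon/v_j).$$
Both bounds are summable by (E2), and the Borel–Cantelli lemma applies.

**Step 4.** *The conditions are sufficient.*

Lemma 2.5 yields $\limsup s_n\le2r^2$ almost surely. Letting $r\to0$ along a sequence proves $x_n\to\bar x$. Step 3 also shows that $\xi_n,\zeta_n,\eta_n\to0$, so $e_n\to0$. Hence
$$\|u_n-\bar y\|\le\|x_n-\bar x\|+K\|e_n\|\to0.$$
The pair $(\bar x,\bar y)$ solves (1.2) because $\bar x\in\Gamma$.

**Step 5.** *The conditions are necessary.*

Let $C=H=\mathbb R$, $A=B_1=B_2=Q=0$, $S=I$ and $e_n=(0,0,0,\chi_n)$. Then $\bar x=0$ and
$$x_{n+1}=\big(1-\alpha_n(1-\beta_n)\big)x_n+\delta_n\chi_n.$$
Suppose that $x_n\to0$ almost surely. Then $\chi_n\to0$. Solving the recursion over a block also shows that
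$$Y_j=\sum_{n\in I_j}w_n\chi_n\to0,\qquad\text{where }w_n=\delta_n\prod_{i\in I_j,\,i>n}\big(1-\alpha_i(1-\beta_i)\big).$$
For large $n$ we have $w_n\ge w:=\omega\exp(-4)$. We test three choices of errors, each having the given levels.

The choice $\chi_n=b_n$ gives (E1).

Next, let the $\chi_n$ be independent centered Gaussians with variances $g_n^2/4$, so that $\mathbb E\exp(\chi_n^2/g_n^2)=\sqrt2$. The $Y_j$ are independent centered Gaussians, with variances at least $w^2v_j/4$ for large $j$. By the second Borel–Cantelli lemma, $\sum_j\mathbb P(|Y_j|>\varepsilon)<\infty$ for every $\varepsilon>0$. A standard Gaussian exceeds $t\ge0$ in modulus with probability at least $c\exp(-t^2)$, so (E2) follows.

Finally, let the $\chi_n$ be independent, equal to each of $\pm1$ with probability $\frac12\min\{1,h_n^p\}$, and zero otherwise. The same lemma gives (E3). $\square$

Condition (E2) has the form of Prokhorov's criterion for the strong law of large numbers; see [20].

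We turn to noise that does not decay. A *$(b,\sigma)$-oracle*, called for $F\in\{A,B_1,B_2,S\}$ at $x\in C$, returns $Fx+\xi+\eta$. Here $\|\xi\|\le b$ and, conditionally on the past, $\eta$ has mean zero and $p$th moment at most $\sigma^p$.

In iteration $n$ of (1.4), evaluate each mapping by averaging $m_n\ge1$ calls. Let $\mathcal F_n$ be the history before that iteration. By Lemma 2.2, $e_n=\xi_n+\eta_n$ with
$$\|\xi_n\|\le2b,\qquad\mathbb E[\eta_n\mid\mathcal F_n]=0,\qquad\mathbb E\|\eta_n\|^p\le K\sigma^pm_n^{1-p}.\tag{3.6}$$

**Theorem 3.2.** *Assume (H). Let $\alpha_n=1/(n+2)$, and let (C1) and (3.1) hold for all $n$. Let $R>0$ satisfy $R\ge\max\{\|x_0-x^*\|,\|Qx^*-x^*\|\}$ for some $x^*\in\Omega$. Use a $(b,\sigma)$-oracle with*
$$m_n\ge(\sigma/R)^q(n+2)^{q-1}.$$
*Let $N\ge1$ be an integer with $bN\le R$, and let $J$ be independent of the run and uniform on $\{N,\dots,2N-1\}$. Then*
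$$\mathbb E\,\mathrm{Res}(x_J)\le KR/\sqrt N.\tag{3.7}$$
*In particular, if $0<\varepsilon\le R$ and $b\le c\varepsilon^2/R$, then the smallest permitted $m_n$ give expected residual at most $\varepsilon$ with at most*
$$K\Big[\frac{R^2}{\varepsilon^2}+\Big(\frac{\sigma R}{\varepsilon^2}\Big)^q\Big]\tag{3.8}$$
*calls. For $Q\equiv x_0$, any positive $R\ge\mathrm{dist}(x_0,\Omega)$ is allowed.*

*Proof.* Put $\ell_n=(R^2+s_n)^{1/2}$ and let $n<2N$. Since $\alpha_n\ge1/(3N)$, (3.6) gives
$$\|\xi_n\|\le6\alpha_nR,\qquad\mathbb E\|\eta_n\|^p\le K\alpha_nR^p.$$
We also have $\|V_n\|\le K\ell_n$, $\mathrm{Res}(x_n)\le K\ell_n$, and
$$\langle Qx_n-x_n,x_n-x^*\rangle\le-(1-\rho)s_n+R\sqrt{s_n}\le-c\ell_n^2+KR^2.$$
Thus (3.2) implies $\ell_{n+1}^2\le\ell_n^2+2\ell_n\Theta_n+K\|\eta_n\|^2$, where
$$\Theta_n=(-c\alpha_n+K\alpha_n^2)\ell_n+K\alpha_nR-c\,\frac{\mathrm{Res}(x_n)^2}{\ell_n}+\frac{\langle V_n,\eta_n\rangle}{2\ell_n}$$
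and we may take $c\le1$. Here $|\Theta_n|\le K(\ell_n+\|\eta_n\|)$. The last term of $\Theta_n$ has mean zero, since $V_n/\ell_n$ is bounded and $\mathcal F_n$-measurable. Lemma 2.6 with $r=R$ gives
$$\mathbb E\ell_{n+1}+c\,\mathbb E\frac{\mathrm{Res}(x_n)^2}{\ell_n}\le(1-c\alpha_n+K\alpha_n^2)\,\mathbb E\ell_n+K\alpha_nR.\tag{3.9}$$

By induction, $\mathbb E\ell_n\le\max\{\ell_0,KR/c\}\prod_{i<n}(1+K\alpha_i^2)$. Hence $\mathbb E\ell_n\le KR$ for $n\le2N$. Summing (3.9) over $N\le n<2N$, where $\sum\alpha_n\le1$, yields
$$\mathbb E\big[\mathrm{Res}(x_J)^2/\ell_J\big]\le KR/N.$$
The Cauchy–Schwarz inequality now gives (3.7).

The number of calls is $4\sum_{n<2N}m_n\le K\big(N+(\sigma N/R)^q\big)$. Choosing $N=\lceil(KR/\varepsilon)^2\rceil$ proves (3.8). $\square$

In the next theorem, a *method* is any measurable, possibly randomized, rule that chooses its calls adaptively and returns a point $\hat x$ after finitely many calls, whatever the answers. It may know all the constants. The proof uses two familiar devices: rare informative samples [21, 22], and a threshold that conceals a direction [23].

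**Theorem 3.3.** *Let $C=H=\ell^2$, $B_1=B_2=0$, $0<\varepsilon\le R/4$ and $M=\max\{1,1/(2\nu_0)\}$. Consider a method, and assume one of the following:*

*(a) $b=0$, and the method makes at most $N$ calls, where $1\le N\le\frac18\big(\frac{\sigma R}{20M\varepsilon^2}\big)^q$;*

*(b) $\sigma=0$ and $b\ge10M\varepsilon^2/R$.*

*Then there are a $\nu_0$-inverse strongly monotone $A$, a nonexpansive $S$, and a $(b,\sigma)$-oracle such that $\Omega$ contains a point of norm $R$ and*
$$\mathbb P\big(\mathrm{Res}(\hat x)\ge2\varepsilon\big)\ge\tfrac34.$$
*The errors do not depend on the query point. In case (a), the conclusion persists if each of $N$ noise samples may be reused in any finite number of calls.*

*Proof.* Let $f_1,f_2,\dots$ be the standard basis. Put $d=4\varepsilon^2/R$ and $L=R-d\ge3R/4$. Choose $\varphi\in(0,\pi/2)$ with $\sin\varphi=2\varepsilon/L$, and set
$$a=R-L\cos\varphi\le d+L\sin^2\varphi\le10\varepsilon^2/R.$$
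For an index $j\ge2$, to be chosen below, let $\psi(x)=\max\{\langle x,f_j\rangle-d,0\}$ and
$$T_\pm x=\big(a+\psi(x)\cos\varphi\big)f_j\pm\big(2\varepsilon-\psi(x)\sin\varphi\big)f_1.$$
Both mappings fix $Rf_j$. They are nonexpansive because $\|T_\pm x-T_\pm y\|=|\psi(x)-\psi(y)|$. Take $A=(I-T_+)/(2\nu_0)$, which is $\nu_0$-inverse strongly monotone by Lemma 2.1, and $S=T_-$. If $\langle x,f_j\rangle\le d$, then
$$\mathrm{Res}(x)=\tfrac12\|x-T_+x\|+\|x-T_-x\|\ge\tfrac12\|T_+x-T_-x\|=2\varepsilon.\tag{3.10}$$

The oracle answers with $a$ replaced by $Za$ in these formulas. Its error does not depend on $x$ and has norm at most $Ma|Z-1|$. In case (b), take $Z=0$, which is allowed since $Ma\le b$. In case (a), put $\tau=(20M\varepsilon^2/(\sigma R))^q\le1/(8N)$. Use independent samples with $Z=1/\tau$ with probability $\tau$, and $Z=0$ otherwise. The error is then centered, with $p$th moment at most
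$$(Ma)^p(1+\tau^{1-p})\le2(Ma)^p\tau^{1-p}\le\sigma^p.$$
In either case, all samples have $Z=0$ with probability at least $7/8$.

Now run the method on the fictitious answers obtained by replacing $T_\pm x$ with $\pm2\varepsilon f_1$. This run does not depend on $j$. Its queries and output form a finite random set $E$, so $\max_{x\in E}|\langle x,f_j\rangle|\to0$ almost surely as $j\to\infty$. Fix $j$ such that this maximum is at most $d$ with probability at least $7/8$.

Give the true and fictitious runs the same internal randomness. With probability at least $3/4$, both events above occur. The two runs then coincide, by induction on the calls, and (3.10) applies to $\hat x$. Reusing samples does not affect this argument. $\square$

The second term of (3.8) dominates when $\varepsilon^2\le\sigma^pR^{2-p}$. In this range, with $\varepsilon\le R/4$, Theorems 3.2 and 3.3 match up to constants. We make no optimality claim for weaker noise or for a fixed finite dimension.

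For comparison we treat each problem alone, using the recursive regularization of Allen-Zhu [14] and Chen and Luo [15].

**Proposition 3.4.** *Let the mappings be as in (H), where now $\Omega$ may be empty. Let $T$ be one of $P_C(I-\nu_0A)$, $G$ and $S_{1-k}$. Suppose that $T$ has a fixed point within distance $R$ of $x_0$. Let $0<\varepsilon\le R/4$, $L=\log(R/\varepsilon)$ and $b\le c\varepsilon/L$. Then a point $\hat x$ with $\mathbb E\|\hat x-T\hat x\|\le\varepsilon$ can be found with at most*
$$KL\big[R/\varepsilon+(\sigma L/\varepsilon)^q\big]$$
*calls to a $(b,\sigma)$-oracle.*

*Proof.* Let $\widetilde Tx$ be the value computed from averaged calls with error $e$, followed by $P_C$ when $T=S_{1-k}$. As in (3.3), or by direct expansion for $S_{1-k}$,
$$\|\widetilde Tx-Tx'\|^2\le\|x-x'\|^2+\langle W,e\rangle+K\|e\|^2,\tag{3.11}$$
where $W$ depends only on $x,x'\in C$ and $\|W\|\le K\|x-x'\|$.

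Let $J$ be the least positive integer with $(2J+3)2^{-J}R\le\varepsilon$. Then $J\le KL$ and $2^J\le KLR/\varepsilon$. Put $\tau_j=2^{j-J}$ and $R_j=2^{-j}R$. Let $x^0=x_0$, and let $w^{-1}$ be the given fixed point. Once $x^0,\dots,x^j$ are defined, with $j\le J$, let $w^j$ be the fixed point of the contraction
$$T_jx=\frac{Tx+\sum_{i\le j}\tau_ix^i}{1+\sum_{i\le j}\tau_i}.$$
The monotone mapping $x\mapsto x-Tx+\sum_{i<j}\tau_i(x-x^i)$ vanishes at $w^{j-1}$ and equals $\tau_j(x^j-w^j)$ at $w^j$. Hence $\langle x^j-w^j,w^j-w^{j-1}\rangle\ge0$, and so
$$\max\{\|x^j-w^j\|,\|w^j-w^{j-1}\|\}\le\|x^j-w^{j-1}\|.\tag{3.12}$$

We arrange inductively that $\mathbb E\|x^j-w^{j-1}\|\le R_j$. Starting from $x^j$, iterate $T_j$ with $\widetilde T$ in place of $T$. Take $r>0$ with $b\le\tau_jr$, and use batches of size $1+\lfloor(\sigma/r)^q\tau_j^{1-q}\rfloor$. Let $\ell$ and $\ell'$ be consecutive values of $(r^2+\|x-w^j\|^2)^{1/2}$. Since $(1+\sum_{i\le j}\tau_i)^{-2}\le1-\tau_j/2$, (3.11) and (3.6) give
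$$\ell'^2\le(1-\tau_j/2)\ell^2+K\tau_jr\ell+\langle W',\eta\rangle+K\|\eta\|^2.$$
Here $W'$ is determined by the past, $\|W'\|\le K\ell$, and $\eta$ is conditionally centered with $\mathbb E\|\eta\|^p\le K\tau_jr^p$. By Lemma 2.6,
$$\mathbb E\ell'\le(1-\tau_j/4)\,\mathbb E\ell+K_1\tau_jr$$
for a constant $K_1\ge1$.

Choose $r=R_j/(16K_1)$. Then $\tau_jr=2^{-J}R/(16K_1)$, so $b\le\tau_jr$ holds if $c$ is small enough. After $\lceil12/\tau_j\rceil$ steps we obtain $x^{j+1}$ with
$$\mathbb E\|x^{j+1}-w^j\|\le2\exp(-3)R_j+R_j/4\le R_{j+1}.$$
This stage uses at most $K\big(\tau_j^{-1}+(2^J\sigma/R)^q\big)$ calls. Summing over $j\le J$ gives the stated count.

Finally, (3.12) gives $\mathbb E\|w^J-x^i\|\le2R_i$ for $i\le J$, and $w^J-Tw^J=\sum_{i\le J}\tau_i(x^i-w^J)$. For $\hat x=x^{J+1}$ it follows that
$$\mathbb E\|\hat x-T\hat x\|\le2(J+1)2^{-J}R+2R_{J+1}\le\varepsilon.\qquad\square$$

The restriction $p>1$ cannot be removed. A similar distinction between $p=1$ and $p>1$ occurs in hypothesis testing [24].

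**Proposition 3.5.** *On $C=H=\ell^2$, let $A=B_1=B_2=0$, and let $D$ be the diagonal operator $Df_j=(1-2^{-j})f_j$. For an integrable random vector $Y$, put $Sx=Dx+\mathbb EY$. Suppose that a call at $x$ returns $Dx$ plus an independent copy of $Y$. There is no rule whose output after $n$ calls converges in probability to the fixed point of $S$ for every law of $Y$ for which this fixed point exists.*

*Proof.* The mapping $S$ is nonexpansive and has at most one fixed point. Suppose that such a rule exists. Let $Z_i$ be independent, equal to $1/\tau_i$ with probability $\tau_i\in(0,1]$, and zero otherwise. Define
$$Y=\sum_{i\ge1}2^{-i}(Z_{2i-1}-Z_{2i})f_i,\qquad Y^j=\sum_{i<j}2^{-i}(Z_{2i-1}-Z_{2i})f_i+2^{-j}Z_{2j-1}f_j.$$
Then $\mathbb E\|Y\|\le2$. The fixed point is $0$ for $Y$ and $f_j$ for $Y^j$.

Choose the $\tau_i$ inductively. Once $\tau_1,\dots,\tau_{2j-1}$ are fixed, there is $N_j\ge j$ such that, under $Y^j$, the output after $N_j$ calls has norm at least $\frac12$ with probability at least $\frac34$. Require $\tau_i\le2^{-i-1}/N_j$ for all $i\ge2j$. Each $\tau_i$ is subject to only finitely many requirements.

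Now $\mathbb P(Y\ne Y^j)\le1/(4N_j)$. Under $Y$, the output after $N_j$ calls therefore has norm at least $\frac12$ with probability at least $\frac12$, for every $j$. This contradicts convergence to $0$. $\square$

**Corollary 3.6.** *Assume (H) and (C1)–(C4), and let the errors have levels $(0,g_n,0)$. If*
$$g_n^2=o\Big(\frac{\alpha_n}{\log(2+\alpha_0+\dots+\alpha_n)}\Big),$$
*then $x_n\to\bar x$ strongly, almost surely. The statement is false with $O$ in place of $o$. Taking $g_n=0$ gives Theorem CGY without its three additional assumptions.*

*Proof.* For $n\in I_j$ we have $j\le\alpha_0+\dots+\alpha_n\le2j+2$. The hypothesis thus gives $v_j=o(1/\log j)$, which implies (E2). If $g_n^2$ equals the displayed quotient, then $\exp(-1/v_j)\ge1/(2j+4)$, and (E2) fails. Both claims follow from Theorem 3.1. $\square$

**Corollary 3.7.** *Assume (H) and (C1)–(C4), and use a $(0,\sigma)$-oracle with $\sigma>0$. If $\sum m_n^{1-p}<\infty$, then $x_n\to\bar x$ strongly, almost surely. In particular:*

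*(i) the choice $m_n=\lceil(n+2)^{\log(n+2)}\rceil$ works without knowledge of $\sigma$ or of $p\in(1,2]$;*

*(ii) in the setting of Theorem 3.2, the choice*
$$m_n=\Big\lceil(\sigma/R)^q\big((n+2)\log^2(n+3)\big)^{q-1}\Big\rceil$$
*gives both almost sure strong convergence and the bound (3.8), multiplied by a factor $O(\log^{2(q-1)}(2R/\varepsilon))$.*

*Proof.* By (3.6), Theorem 3.1 applies with $b_n=g_n=0$ and $h_n^p=K\sigma^pm_n^{1-p}$. Both choices make this sequence summable. For (ii), apply (3.7) and sum the batch sizes. $\square$
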